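\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemmaA}{Lemma}[section]
\newtheorem{remarkA}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\pspace}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\AWD}{\mathsf{AWD}}
\newcommand{\EKL}{\mathsf{EKL}}
\newcommand{\Sens}{\mathsf{S}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{The price of invertibility in POD-CNF: sharp exponents for the parametric sensitivity of conditional normalizing flows}
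\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative reduced order models approximate the law of a physical field that depends on $p$ observed parameters and on hidden random ones. The POD-CNF method of Violante, Franco and Manzoni does so by fitting a conditional normalizing flow to $n$ coefficients of a Proper Orthogonal Decomposition (POD). Its universality theorem controls the error, but not the regularity of the samples with respect to the parameters. In this work, we determine how far that theorem can be improved in this respect. We consider $n\ge2$ and bounded models on a parameter cube that are $1$-Lipschitz for each value of the hidden variables. If $n>p$, coupling flows reach any latent average Wasserstein error $\epsilon$ with expected Lipschitz constant at most $1+\epsilon$. If $n\le p$ and the parameters are uniformly distributed, a linear model with two crossing modes and zero POD error forces every flow to have an expected Lipschitz constant of order at least $\epsilon^{-1/(n-1)}$, whereas non-invertible generators keep the constant $1$. Coupling flows of accuracy-dependent size attain this order for every model in the class. More generally, for $n\le p$, the optimal worst-case expected $L^r$ norm of the parametric gradient is of order $\epsilon^{1/r-1/(n-1)}$ if $r>n-1$, and is bounded if $r<n-1$. At $r=n-1$ we prove a logarithmic upper bound only.
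\end{abstract}

\section{Introduction}

Many physical systems depend both on a vector $\bmu\in\R^p$ of observed parameters and on hidden random quantities $\btheta$. After discretization, their response is a random vector $\bu_{\bmu}=\bu_{\bmu}(\btheta)\in\R^{N_h}$, and a surrogate has to reproduce its law. Violante, Franco and Manzoni \cite{podcnf} recently proposed the POD-CNF ansatz
\begin{equation}\label{eq:ansatz}
\bu_{\bmu}\overset{d}{\approx}\bV\phi(\bmu,\bz),\qquad \bz\sim\mathcal N(0,\mathbf I_n),
\end{equation}
where $\bV$ collects $n$ modes of a Proper Orthogonal Decomposition (POD) and $\phi$ is a Conditional Normalizing Flow (CNF), hence invertible in $\bz$. For bounded, $\W$-continuous families with absolutely continuous reduced laws, they prove that the average Wasserstein error can be made smaller than the root mean square POD error plus any $\epsilon>0$.

The proof covers the parameter space by small cells, selects an unrelated flow on each cell, and glues these together. It therefore gives no control on $\bmu\mapsto\phi(\bmu,\bz)$. This map matters whenever one differentiates through the samples, compares two configurations with common random numbers, or regularizes the network. Since the full order model is often Lipschitz in $\bmu$ for fixed $\btheta$, one may hope that a better construction would pass this property on to the flow. We show that, as a guarantee over all such models, this is true exactly when there are more POD modes than parameters (we always take $n\ge2$).

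Several lines of research are related to this question. Universality of coupling flows is studied in \cite{koehler,draxler}, approximation of given parametric diffeomorphisms in \cite{lyu}, and constructive conditional flows in \cite{geshkovski}. Quantitative limitations for multimodal targets appear in \cite{cornish,verine,salmona,tam}. Those limitations concern regularity in the \emph{latent} variable, and are already present for a single target law. Here, the dependence on $\bz$ is allowed to be arbitrarily irregular.

Closer to our setting are the works of Lavenant \cite{lavenant1,lavenant2} and of Li and Anantharam \cite{li}, which show that a regular family of laws may have no equally regular generator. That obstruction is absent here, because the full order model is itself a Lipschitz generator. Any loss is thus caused by invertibility alone. We are not aware of earlier quantitative results on this loss.

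\subsection{Our contribution}
We measure the sensitivity of a flow by the expected $L^r$ norm of $D_{\bmu}\phi$, with $1\le r\le\infty$. For bounded, pathwise $1$-Lipschitz models with uniformly distributed parameters in a cube, the least sensitivity compatible with a latent error $\epsilon$ behaves, in the worst case, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Regime & Sensitivity as $\epsilon\to0$\\
\hline
$n>p$, any $r$ & at most $1+\epsilon$\\
$2\le n\le p$, \ $r<n-1$ & $O(1)$\\
$2\le n\le p$, \ $r=n-1$ & $O(\log^{1/r}(1/\epsilon))$\\
$2\le n\le p$, \ $r>n-1$ & $\Theta(\epsilon^{1/r-1/(n-1)})$\\
\hline
\end{tabular}
\end{center}
The lower bound applies to every generator that is injective in $\bz$ and Lipschitz in $\bmu$, whatever its size. It holds for a fixed model satisfying the hypotheses of \cite[Theorem 1]{podcnf}, and also when the error is measured by the Kullback--Leibler training objective. The upper bounds are attained by the architecture of \cite{podcnf}, with depth and width depending on $\epsilon$ and on the model.

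Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:theory} states the results. Section~\ref{sec:uq} discusses some consequences, and Section~\ref{sec:conclusions} concludes. Proofs are collected in the Appendices.

\section{Problem formulation}\label{sec:setting}

Let $\pspace=[-1,1]^p$ be equipped with a probability density $\xi$. We write $|\cdot|$ for the Euclidean norm and for the associated operator norm, and $\W$ for the Wasserstein-1 distance between the laws of two random vectors. A measurable model $\bu_{\bmu}(\btheta)$ is \emph{admissible} if it is bounded, the law of $\btheta$ does not depend on $\bmu$, and
\[
|\bu_{\bmu}(\btheta)-\bu_{\tilde\bmu}(\btheta)|\le|\bmu-\tilde\bmu|\qquad\text{for all }\bmu,\tilde\bmu\in\pspace\text{ and all }\btheta.
\]
No assumption is made on the dimension of $\btheta$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\int_\pspace\E[\bu_{\bmu}\bu_{\bmu}^\top]\xi\,d\bmu$. For $2\le n\le N_h$, let $\bV$ collect $n$ leading orthonormal eigenvectors. The reduced model $\bc_{\bmu}:=\bV^\top\bu_{\bmu}$ is again admissible. The latent Average Wasserstein Distance of a generator $\phi$ is
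\[
\AWD(\phi):=\int_\pspace\W(\bc_{\bmu},\phi(\bmu,\bz))\,\xi(\bmu)\,d\bmu .
\]
By \cite[Corollary 1]{podcnf}, every generator satisfies
\begin{equation}\label{eq:decoupling}
\int_\pspace\W(\bu_{\bmu},\bV\phi(\bmu,\bz))\,\xi(\bmu)\,d\bmu\le\Big[\sum_{j>n}\lambda_j\Big]^{1/2}+\AWD(\phi).
\end{equation}
We also denote by $\EKL(\phi)$ the $\xi$-average of $D_{\rm KL}(\text{law of }\bc_{\bmu}\,\|\,\text{law of }\phi(\bmu,\bz))$, the population objective of likelihood training.

\subsection{Conditional flows and their parametric sensitivity}

By a \emph{conditional flow} we mean any Borel map $\phi:\pspace\times\R^n\to\R^n$ such that $\phi(\bmu,\cdot)$ is injective for every $\bmu$, and $\phi(\cdot,\bz)$ is Lipschitz for every $\bz$, with a constant that may depend on $\bz$. This class contains coupling, autoregressive, spline and continuous-time flows with the usual locally Lipschitz parametrizations.

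For the upper bounds we use the much smaller class of \emph{ReLU CNFs} \cite{dinh,podcnf}. Split the coordinates into two fixed nonempty blocks, $v=(v_A,v_B)$. A ReLU CNF is a composition of affine coupling layers
\[
(v_A,v_B)\mapsto\big(v_A,\;v_B\odot\exp s(v_A,\bmu)+t(v_A,\bmu)\big),
\]
in which the roles of the blocks alternate and $s,t$ are ReLU networks. The network $s$ ends with a fixed Lipschitz activation, which we only require to take the value zero and some negative value. Both the identity and the hyperbolic tangent qualify.

For a function $G$ on $\pspace$, set $\|G\|_r:=(\int_\pspace|G|^r\xi\,d\bmu)^{1/r}$, and let $\|G\|_\infty$ be the Lebesgue essential supremum of $|G|$. We define the \emph{parametric sensitivity} by
\begin{equation}
\Sens_r(\phi):=\E\,\|D_{\bmu}\phi(\cdot,\bz)\|_r,\qquad1\le r\le\infty .
\end{equation}
In particular, $\Sens_\infty(\phi)$ is the expected Lipschitz constant of a generated sample. Multiplication by $\bV$ does not change these quantities, and their analogues for an admissible model are at most $1$.

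\section{Parametric stability of the POD-CNF approach}\label{sec:theory}

Throughout, we write
\[
\alpha:=\frac1{n-1}-\frac1r ,
\]
and $c,C$ denote positive constants depending only on $n,p,r$.

\subsection{A lower bound for all conditional flows}

\paragraph{Crossing modes: idea and motivation.}
Suppose $2\le n\le p$, and write $\bmu=(\bmu',\bmu'')$ with $\bmu'\in\R^n$. Consider a law with one mode at the origin and another at $\bmu'$. Let $\bmu'$ range over a sphere centered at the origin. If one sample follows the first mode and another follows the second, their difference has degree one on the sphere. It must then vanish somewhere inside, which injectivity forbids. Hence a fixed fraction of the samples must leave the modes somewhere on the sphere. An accurate flow has to confine these excursions to small caps, and this requires large gradients.

This mechanism is familiar from sphere-valued Sobolev maps, where point defects must be connected by lines \cite{bcl} and degree obstructs smooth approximation \cite{bethuel}. To apply it to flows, define on the shell $\mathcal A:=\{\bmu\in\pspace:\frac12\le|\bmu'|\le1\}$
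\[
m_j(\bmu):=\prob\Big(|\phi(\bmu,\bz)-j\bmu'|\le\tfrac1{20}\Big),\quad j=0,1,\qquad
\beta:=1-m_0-m_1,\qquad e:=\max_{j=0,1}\big(\tfrac12-m_j\big)_+ .
\]
Thus $\beta$ is the mass generated away from both modes, and $e$ is the largest mass deficit of a mode. Note that $0\le\beta\le2e$.

\begin{lemma}\label{lemma:crossing}
Let $2\le n\le p$, let $n-1<r\le\infty$, and let $\xi$ be uniform. Every conditional flow with $\Sens_r(\phi)<\infty$ satisfies
\begin{equation}\label{eq:crossing}
\int_{\mathcal A}e\,\xi\,d\bmu+\big(1+\Sens_r(\phi)\big)^{1/\alpha}\int_{\mathcal A}\beta\,\xi\,d\bmu\ge c .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le n\le p$, let $n-1<r\le\infty$, and let $\xi$ be uniform. Assume that there is a hidden variable $b$, uniform on $\{0,1\}$, such that $|\bc_{\bmu}-b\bmu'|\le\frac1{40}$ almost surely for every $\bmu$. Then every conditional flow satisfies
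\[
\min\{\AWD(\phi),\,\EKL(\phi)\}\ge c\,\big(1+\Sens_r(\phi)\big)^{-1/\alpha}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

For a concrete example, let $\mathbf U\in\R^{N_h\times n}$ be orthonormal. Let $\bw$ be independent of $b$, with a smooth density supported in the ball of radius $1/80$ around the origin, and set
\begin{equation}\label{eq:example}
\bu_{\bmu}(\btheta):=\mathbf U\,(b\bmu'+\bw),\qquad\btheta=(b,\bw).
\end{equation}
This is the response of a linear system to $n$ controlled loads, which a hidden switch turns on or off, plus a small random load. The model is admissible, and its reduced laws are $\W$-Lipschitz in $\bmu$ and have smooth densities.

Its POD error at rank $n$ is zero, and $\bV=\mathbf U\mathbf O$ for some orthogonal matrix $\mathbf O$. Since $\mathbf O\phi$ is a conditional flow with the same sensitivity as $\phi$, Theorem~\ref{thm:lower} bounds the full error of the surrogate \eqref{eq:ansatz} from below. The bound persists under uniform perturbations of the reduced model of size $1/80$.

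\subsection{A matching construction}

\paragraph{Low-rank reparametrizations: idea and motivation.}
An admissible model is close to a finite mixture of Lipschitz maps $g_j:\pspace\to\R^n$. A coupling flow can follow all these maps at once, provided that no two of them meet (Lemma~\ref{lemma:realization}). If $n>p$, arbitrarily small translations remove all collisions. General position plays a similar role in Shnirelman's approximation of generalized fluid flows \cite{shnirelman}.

If $n\le p$, we first replace $\bmu$ by a nearby point $\pi(\bmu)$ in a set of dimension $k=n-1$, after which translations work again. That a continuous map can lower the dimension while being accurate off a small set is known qualitatively \cite{kvalheim}. We need the optimal trade-off between the error of $\pi$ and its gradient.

For $k=1$, one can map the cube to a tree, in the spirit of Kaufman \cite{kaufman}. With Lipschitz constant $L$, the map is inaccurate near the walls of the dyadic cells, on a fraction of order $1/L$ of the cube. For general $k$, we take $k$ independently shifted trees and, at each point, rely on those that resolve it best. A large error then requires all $k$ trees to fail, which has probability of order $L^{-k}$. Random trees and products of trees are standard tools in metric embedding theory \cite{bartal,lang}.

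\begin{lemma}\label{lemma:lowrank}
Let $2\le n\le p$, $1\le r\le\infty$ and $0<\epsilon<1/2$, and let $\xi$ be any density. There is a Lipschitz map $\pi:\pspace\to\pspace$, whose image is covered by finitely many Lipschitz images of $[0,1]^{n-1}$, such that
\begin{equation}\label{eq:kappa}
\int_\pspace|\pi(\bmu)-\bmu|\,\xi\,d\bmu\le\epsilon,\qquad
\|D\pi\|_r\le C\kappa(\epsilon),\qquad
\kappa(\epsilon):=\begin{cases}1&r<n-1,\\ \log^{1/r}(1/\epsilon)&r=n-1,\\ \epsilon^{-\alpha}&r>n-1.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

This leads to a version of the universality theorem with controlled sensitivity. The reduced laws need not be absolutely continuous.

\begin{theorem}\label{thm:upper}
Let $\bu_{\bmu}$ be admissible, let $\xi$ be any density, and let $n\ge2$, $1\le r\le\infty$ and $0<\epsilon<1/2$. There is a ReLU CNF $\phi$ with $\AWD(\phi)\le\epsilon$, and hence
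\[
\int_\pspace\W(\bu_{\bmu},\bV\phi(\bmu,\bz))\,\xi\,d\bmu\le\Big[\sum_{j>n}\lambda_j\Big]^{1/2}+\epsilon ,
\]
such that $\Sens_r(\phi)\le1+\epsilon$ if $n>p$, and $\Sens_r(\phi)\le C\kappa(\epsilon)$ if $n\le p$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Theorem~\ref{thm:upper}, together with Theorem~\ref{thm:lower} applied to \eqref{eq:example}, gives the announced classification.

\begin{corollary}\label{cor:sharp}
Let $\xi$ be uniform and $n\ge2$. Define
\[
\Sens_r^*(\epsilon):=\sup_{\bu\ \rm admissible}\ \inf\{\Sens_r(\phi):\AWD(\phi)\le\epsilon\},
\]
with the infimum taken either over all conditional flows or over ReLU CNFs. If $n\le p$ and $r>n-1$, then $c\,\epsilon^{-\alpha}\le\Sens_r^*(\epsilon)\le C\epsilon^{-\alpha}$ for all sufficiently small $\epsilon$. If $n>p$ or $r<n-1$, then $\Sens_r^*(\epsilon)$ stays bounded as $\epsilon\to0$. In particular, $\Sens^*_\infty$ stays bounded if and only if $n\ge p+1$.
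\end{corollary}

\section{Consequences for reduced order modeling and uncertainty quantification}\label{sec:uq}

We take $\xi$ uniform in this section.

\paragraph{Choice of the reduced dimension.}
For the model \eqref{eq:example}, an energy criterion has no reason to retain more than $n$ modes. With these modes, a budget $\Sens_\infty\le L$ leaves an error of order $L^{-(n-1)}$ for large $L$, whatever the size of the network. If $N_h>p$, retaining $p+1$ modes makes every accuracy attainable with any budget $L>1$, even though the added modes carry no energy. This is a parametric counterpart of the augmentation used for neural ODEs \cite{dupont}. The two benchmarks of \cite{podcnf}, which have $n=20$ and $p\le3$, are on the favorable side of the threshold.

\paragraph{Pathwise derivatives.}
The usual estimator of $D_{\bmu}\E[\bc_{\bmu}]$ differentiates the generated samples. For \eqref{eq:example} with $n=2\le p$, Theorem~\ref{thm:lower} shows that every conditional flow with sufficiently small error $\epsilon$ satisfies
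\[
\int_\pspace\E|D_{\bmu}\phi(\bmu,\bz)|^2\,\xi\,d\bmu\ge\Sens_2(\phi)^2\ge c/\epsilon .
\]
The same second moment is at most $1$ for the full order model.

\paragraph{Positive densities.}
Adding Gaussian noise replaces the blow-up by an exponentially large lower bound. Let $2\le n\le p$ and $r>n-1$, and let $\phi$ be a conditional flow that generates exactly the mixture
\[
\tfrac12\mathcal N(0,\sigma^2\mathbf I_n)+\tfrac12\mathcal N(\bmu',\sigma^2\mathbf I_n).
\]
Since $\E\exp(|\bz|^2/4)=2^{n/2}$, both $e$ and $\beta$ are at most $\prob(\sigma|\bz|>1/20)\le2^{n/2}\exp(-1/(1600\sigma^2))$. Lemma~\ref{lemma:crossing} then yields
\[
1+\Sens_r(\phi)\ge c\exp\big(\alpha/(1600\sigma^2)\big).
\]
The ordinary mixture sampler, in contrast, is $1$-Lipschitz in $\bmu$ for every $\sigma$.

\section{Conclusions}\label{sec:conclusions}

For bounded, pathwise Lipschitz models and $n\ge2$, the universality of POD-CNF can be combined with a bounded expected Lipschitz constant exactly when $n\ge p+1$. Below this threshold, we have identified the worst-case polynomial exponent of the sensitivity for every $1\le r\le\infty$. The analysis leaves some questions open.
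\begin{itemize}
\item At $r=n-1$ the exponent is zero, but we do not know whether the logarithm in \eqref{eq:kappa} is needed.
\item Our upper bounds control the sensitivity in expectation over $\bz$. They do not give a comparable bound uniformly in $\bz$.
\item Theorem~\ref{thm:upper} is an existence result, and says nothing about network size or about what training finds. When $n>2p$ and the scales are unrestricted, two layers suffice (Remark~\ref{remark:two}).
\end{itemize}

\appendix

\section{Proofs of Section~\ref{sec:theory}}\label{app:proofs}

We write $k:=n-1\ge1$.

\paragraph{Proof of Lemma~\ref{lemma:crossing}.}
Set $\gamma:=1-k/r=k\alpha\in(0,1]$, and let
\[
d_{\bz}(\bmu):=\min_{j=0,1}|\phi(\bmu,\bz)-j\bmu'|.
\]
This function is Lipschitz, with $|\nabla d_{\bz}|\le1+|D_{\bmu}\phi|$ almost everywhere. On $\mathcal A$ we have $\beta(\bmu)=\prob(d_{\bz}(\bmu)>1/20)$.

\emph{Step 1: choice of a sphere.} The shell $\mathcal A$ is the union of the $k$-dimensional spheres
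\[
\Sigma=\{(\bmu',\bmu''):|\bmu'|=t\},\qquad (t,\bmu'')\in[\tfrac12,1]\times[-1,1]^{p-n}.
\]
Let $\langle\cdot\rangle_\Sigma$ denote the average over $\Sigma$, and let $M_{\bz}(\Sigma)$ be $1$ plus the $\gamma$-H\"older seminorm of $d_{\bz}$ on $\Sigma$. For $k<r<\infty$ and each $\bz$, Morrey's inequality gives, on almost every sphere,
\[
M_{\bz}(\Sigma)\le C\big(1+\langle|D_{\bmu}\phi(\cdot,\bz)|^r\rangle_\Sigma^{1/r}\big).
\]
By polar coordinates and Jensen's inequality, the mean of $M_{\bz}(\Sigma)$ over $(t,\bmu'')$ is at most $C(1+\|D_{\bmu}\phi(\cdot,\bz)\|_r)$. For $r=\infty$ this last bound is immediate. Fubini's theorem and Markov's inequality now provide a single sphere $\Sigma$ such that
\begin{equation}\label{eq:sphere}
\Lambda:=4\,\E M_{\bz}(\Sigma)\le C(1+\Sens_r(\phi)),\qquad
\langle\beta\rangle_\Sigma\le C\int_{\mathcal A}\beta\,\xi\,d\bmu,\qquad
\langle e\rangle_\Sigma\le C\int_{\mathcal A}e\,\xi\,d\bmu .
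\end{equation}

\emph{Step 2: samples that leave the modes.} Call $\bz$ \emph{regular} if $d_{\bz}\le1/10$ on all of $\Sigma$, and let $\rho$ be the probability that $\bz$ is not regular. Suppose that $\bz$ is not regular and $M_{\bz}(\Sigma)\le\Lambda$. Then $d_{\bz}>1/20$ on a cap of radius $(20\Lambda)^{-1/\gamma}$, whose relative area is at least $c\Lambda^{-k/\gamma}=c\Lambda^{-1/\alpha}$. On the other hand, the expected relative area of $\{d_{\bz}>1/20\}$ in $\Sigma$ equals $\langle\beta\rangle_\Sigma$. Since $\prob(M_{\bz}(\Sigma)>\Lambda)\le1/4$, Markov's inequality gives
\begin{equation}\label{eq:rho}
\rho\le\tfrac14+C\Lambda^{1/\alpha}\langle\beta\rangle_\Sigma .
\end{equation}

\emph{Step 3: all regular samples follow the same mode.} For regular $\bz$, the two closed sets
\[
\{\bmu\in\Sigma:|\phi(\bmu,\bz)-j\bmu'|\le\tfrac1{10}\},\qquad j=0,1,
\]
are disjoint and cover $\Sigma$. As $k\ge1$, the sphere is connected, so one of them is all of $\Sigma$. Call the corresponding $j$ the \emph{type} of $\bz$.

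Suppose that some $\bz_0$ has type $0$ and some $\bz_1$ has type $1$. With $\bmu''$ fixed, the map
\[
F(\bmu'):=\phi(\bmu,\bz_1)-\phi(\bmu,\bz_0)
\]
is continuous on the ball $|\bmu'|\le t$. On the boundary, $|F(\bmu')-\bmu'|\le1/5<t$, and therefore $F(\bmu')\cdot\bmu'>0$. By Brouwer's theorem, $F$ has a zero in the ball. Since $\bz_0\ne\bz_1$, this contradicts injectivity.

Hence some type $j$ does not occur. For this $j$ we have $m_j\le\rho$ on $\Sigma$, so that $\langle e\rangle_\Sigma\ge\frac12-\rho$. Combining this with \eqref{eq:rho} yields
\[
\langle e\rangle_\Sigma+C\Lambda^{1/\alpha}\langle\beta\rangle_\Sigma\ge\tfrac14 ,
\]
and \eqref{eq:sphere} concludes the proof.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We may assume $\Sens_r(\phi)<\infty$. Fix $\bmu\in\mathcal A$ and $j\in\{0,1\}$. The function
\[
v\mapsto\min\big\{\tfrac1{40},\,(\tfrac1{20}-|v-j\bmu'|)_+\big\}
\]
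is $1$-Lipschitz. Its mean is at least $1/80$ under the law of $\bc_{\bmu}$, and at most $m_j/40$ under the law of $\phi(\bmu,\bz)$. Thus $e\le40\,\W(\bc_{\bmu},\phi(\bmu,\bz))$. Since $\beta\le2e$, the bound on $\AWD$ follows from \eqref{eq:crossing}.

Next, let $K(\bmu)$ be the divergence appearing in $\EKL$. The true law gives mass $1/2$ to each of the two balls defining $m_0$ and $m_1$. Pinsker's inequality therefore gives $e\le\sqrt{K/2}$. The data processing inequality, applied to the union of the balls, gives $K\ge-\log(1-\beta)\ge\beta$. By \eqref{eq:crossing} and Jensen's inequality,
\[
\sqrt{\EKL(\phi)}+(1+\Sens_r(\phi))^{1/\alpha}\,\EKL(\phi)\ge c .
\]
One of the two terms is at least $c/2$, and either case implies the claim.\qed

\paragraph{Proof of Lemma~\ref{lemma:lowrank}.}
We repeatedly use the fact that the gradient of a Lipschitz function vanishes almost everywhere on any given level set. Fix an integer $J\ge1$, and define
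\[
\ell_j:=2^{-j},\qquad L_j:=2^{(J-j)/(2k)},\qquad w_j:=\ell_j/L_j,\qquad W_j:=\sum_{i=j}^Jw_i,\qquad W_{J+1}:=0 .
\]
Since $w_{j+1}/w_j\le2^{-1/2}$, we have $W_j\le4w_j$.

\emph{Step 1: one tree.} Draw a shift $s$ uniformly in $[0,1)^p$. For $1\le j\le J$, the hyperplanes $\{\mu_i\in s_i+\ell_j\mathbb Z\}$, $i=1,\dots,p$, are the \emph{walls} of level $j$. They define nested partitions into cubes. Let $\delta_j(\bmu)$ be the distance from $\bmu$ to the walls of level $j$, and let $q_j(\bmu)$ be the center of the half-open cube of level $j$ containing $\bmu$. Set $q_0:=0$. Then $|q_j-\bmu|\le\sqrt p\,\ell_j$ on $\pspace$ for $0\le j\le J$. Define
\[
\Delta:=\max_{1\le j\le J}(W_j-\delta_j)_+,\qquad
\tau_j:=\min\Big\{1,\frac{(W_j-\Delta)_+}{w_j}\Big\},\qquad
H:=\sum_{j=1}^J\tau_j,\qquad
T:=\sum_{j=1}^J\tau_j\,(q_j-q_{j-1}).
\]
The function $\Delta$ is $1$-Lipschitz, so $\tau_j$ is $1/w_j$-Lipschitz. On the walls of level $j$ we have $\Delta\ge W_j$, and hence $\tau_j=0$. As $q_j-q_{j-1}$ is constant on each cube of level $j$, it follows that $T$ is Lipschitz on $\pspace$.

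If $\tau_j>0$, then $\Delta<W_j$, and so $\tau_i=1$ for all $i<j$. Consequently, wherever $j-1\le H\le j$,
\[
(T,H)=\big(q_{j-1}+\tau_j(q_j-q_{j-1}),\;j-1+\tau_j\big).
\]
Thus the image of $(T,H)$ lies in finitely many segments of $\R^{p+1}$. Moreover, almost everywhere on $\{j-1\le H\le j\}$,
\begin{equation}\label{eq:tree}
|T-\bmu|\le C\ell_j,\qquad|\nabla H|\le1/w_j,\qquad|DT|\le C\ell_j/w_j=CL_j .
\end{equation}
Finally, $H<j$ implies $\tau_j<1$, that is, $\Delta>W_{j+1}$. This requires $\delta_i<W_i$ for some $i\le j$. For each fixed $\bmu$, the probability over the shift therefore satisfies
\begin{equation}\label{eq:failure}
\prob(H(\bmu)<j)\le\sum_{i=1}^j\frac{2pW_i}{\ell_i}\le\sum_{i=1}^j\frac{8p}{L_i}\le\frac C{L_j}.
\end{equation}

\emph{Step 2: combining $k$ trees.} Take independent copies $(T_a,H_a)$, $a=1,\dots,k$, and put
\[
H_*:=\max_aH_a,\qquad
\psi_a:=\frac{(H_a-H_*+1)_+}{\sum_{a'}(H_{a'}-H_*+1)_+},\qquad
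\pi_0:=\sum_{a=1}^k\psi_aT_a .
\]
The denominator is at least $1$, so $\pi_0$ is a locally Lipschitz function of the $k$ pairs $(T_a,H_a)$. Each pair ranges over finitely many segments. Hence $\pi_0$ is Lipschitz, and its image is covered by finitely many Lipschitz images of $[0,1]^k$.

Partition $\pspace$ into the sets $E_j:=\{j-1\le H_*<j\}$, for $1\le j<J$, and $E_J:=\{H_*\ge J-1\}$. On $E_j$, an index with $\psi_a>0$ has $j-2<H_a\le j$. The estimates \eqref{eq:tree} therefore hold for every such index, up to a change of constants. These indices include all the maximizers of $H_a$, so $|\nabla H_*|$ and all the $|\nabla\psi_a|$ are at most $C/w_j$ almost everywhere on $E_j$. Also, $\nabla\psi_a=0$ almost everywhere on $\{\psi_a=0\}$. Since $\sum_a\nabla\psi_a=0$, we may write
\[
D\pi_0=\sum_a\psi_a\,DT_a+\sum_a(T_a-\bmu)\otimes\nabla\psi_a .
\]
We conclude that
\begin{equation}\label{eq:onEj}
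|\pi_0-\bmu|\le C\ell_j,\qquad|D\pi_0|\le CL_j\qquad\text{almost everywhere on }E_j .
\end{equation}
By independence and \eqref{eq:failure}, $\prob(\bmu\in E_j)\le CL_j^{-k}$ for $j<J$. The same bound holds for $j=J$, because $L_J=1$.

\emph{Step 3: summing over the levels.} Taking expectations over the shifts, we obtain
\[
\E\int_\pspace|\pi_0-\bmu|\,\xi\,d\bmu\le C\sum_{j=1}^J2^{-j}\,2^{-(J-j)/2}\le C\,2^{-J/2}=CL_0^{-k}.
\]
Similarly, for $r<\infty$,
\[
\E\|D\pi_0\|_r^r\le C\sum_{j=1}^JL_j^{r-k}\le
\begin{cases}C&r<k,\\ CJ&r=k,\\ CL_0^{r-k}&r>k.\end{cases}
\]
For every choice of shifts, \eqref{eq:onEj} also gives $\|D\pi_0\|_\infty\le CL_0$. By Markov's inequality, some choice of shifts satisfies the error bound and the gradient bound simultaneously, with constants three times larger.

Choose the least $J\ge1$ for which this error bound is at most $\epsilon$. Then $L_0\le C\epsilon^{-1/k}$ and $J\le C\log(1/\epsilon)$. For $r>k$, we get $L_0^{1-k/r}\le C\epsilon^{-\alpha}$. Finally, let $\pi$ be $\pi_0$ followed by the nearest-point projection onto $\pspace$. This projection is $1$-Lipschitz and fixes $\pspace$, so all the required properties are preserved.\qed

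\paragraph{Proof of Theorem~\ref{thm:upper}.}
Let $\eta:=\epsilon/8$. By the Arzel\`a--Ascoli theorem, the maps $\bmu\mapsto\bc_{\bmu}(\btheta)$ form a totally bounded subset of $C(\pspace;\R^n)$. Hence there are $1$-Lipschitz maps $g_1,\dots,g_m$ and a measurable index $j(\btheta)$ such that
\[
\sup_{\bmu}|\bc_{\bmu}(\btheta)-g_{j(\btheta)}(\bmu)|\le\eta .
\]
Let $\omega_j:=\prob(j(\btheta)=j)$, and discard the indices of weight zero.

If $n>p$, let $\pi$ be the identity. Otherwise, take $\pi$ from Lemma~\ref{lemma:lowrank} with accuracy $\epsilon/2$. In both cases, $\pi(\pspace)$ is covered by finitely many Lipschitz images of a cube of dimension less than $n$. Every set $(g_i-g_j)(\pi(\pspace))$ is therefore Lebesgue null in $\R^n$. We can thus choose vectors $y_j$, with $|y_j|\le\eta$, such that $y_j-y_i$ avoids this set for all $i\ne j$. The maps
\[
\tilde h_j:=g_j\circ\pi+y_j
\]
take pairwise distinct values at every $\bmu$. By compactness, they are uniformly separated. They also satisfy $|D\tilde h_j|\le|D\pi|$ almost everywhere.

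We next make these maps piecewise affine. Precompose them with a slight contraction of $\pspace$, and mollify. The resulting smooth maps converge uniformly, their Lipschitz constants do not increase, and their gradients converge boundedly in measure. Interpolation of a smooth map on fine regular triangulations converges in $W^{1,\infty}$. We thus obtain continuous piecewise affine maps $h_j$, still pairwise distinct at every $\bmu$, with
\[
\sup_\pspace|h_j-\tilde h_j|\le\eta,\qquad\|Dh_j\|_r\le\|D\pi\|_r+\eta .
\]
Lemma~\ref{lemma:realization}, applied to these maps with weights $\omega_j$, gives a ReLU CNF such that
\[
\AWD(\phi)\le\int_\pspace|\pi-\bmu|\,\xi\,d\bmu+4\eta\le\epsilon,\qquad\Sens_r(\phi)\le\|D\pi\|_r+2\eta .
\]
The conclusion follows from \eqref{eq:decoupling} and \eqref{eq:kappa}, and from $\|D\pi\|_r=1$ when $n>p$.\qed

\section{Realization of collision-free mixtures by coupling layers}\label{app:flows}

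We follow the familiar route from interpolation of finitely many points to approximation of laws; see, e.g., \cite{alvarez}. Here the interpolation has to be exact for all $\bmu$, so that parametric derivatives are preserved. Piecewise affine maps are always understood to be continuous, with finitely many pieces. Every such map is represented exactly by a ReLU network \cite[Theorem 2.1]{arora}; a map defined for $\bmu\in\pspace$ is first extended by projecting $\bmu$ onto $\pspace$. We write $\clip(v,R)$ for the componentwise truncation of $v$ to $[-R,R]$, which is piecewise affine in $(v,R)$.

\begin{lemmaA}\label{lemma:realization}
Let $n\ge2$. Let $h_1,\dots,h_m:\pspace\to\R^n$ be piecewise affine, with $h_i(\bmu)\ne h_j(\bmu)$ for all $\bmu$ and all $i\ne j$. Let $\omega_1,\dots,\omega_m$ be positive weights of sum one. For every $\eta>0$ there is a ReLU CNF $\phi$ such that, for all $1\le r\le\infty$,
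\[
\sup_{\bmu\in\pspace}\W\Big(\phi(\bmu,\bz),\sum_j\omega_j\delta_{h_j(\bmu)}\Big)\le\eta,\qquad
\Sens_r(\phi)\le\max_j\|Dh_j\|_r+\eta .
\]
\end{lemmaA}

\begin{proof}
In Steps 1 and 2, distances are measured in the maximum norm. Let $e_A$ and $e_B$ be coordinate unit vectors of the two blocks. Identity layers can be inserted wherever needed to make the blocks alternate.

\emph{Step 1: moving one point.} Let $d>0$, and let $a_1(\bmu),\dots,a_m(\bmu)$ be piecewise affine maps at mutual distance at least $10d$. Let $y(\bmu)$ be a piecewise affine displacement in the block $B$, with $|y|_\infty\le d$, and fix an index $j$. We construct four layers that translate the $d$-neighborhood of $a_j$ by $(0,y)$, and fix the $d$-neighborhoods of the other points.

Let $\chi_l(v):=\min\{1,(l+1-|v|_\infty/d)_+\}$. This function equals $1$ for $|v|_\infty\le ld$ and vanishes for $|v|_\infty\ge(l+1)d$. Consider the additive coupling layers
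\begin{align*}
X(v)&:=\big(v_A+4d\,\chi_2(v_B-a_{j,B})\,e_A,\;v_B\big),\\
Y(v)&:=\big(v_A,\;v_B+\clip\big(y,\;d\,\chi_1(v_A-a_{j,A}-4d\,e_A)\big)\big).
\end{align*}
We claim that $Y^{-1}\circ X^{-1}\circ Y\circ X$ has the required properties.

If $|v-a_j|_\infty\le d$, then $X$ adds $4de_A$, $Y$ adds $y$, $X^{-1}$ subtracts $4de_A$, and $Y^{-1}$ does nothing. If $v$ is within $d$ of another point $a_i$, then $|v-a_j|_\infty\ge9d$, and there are two cases.
\begin{itemize}
\item If $|v_B-a_{j,B}|_\infty\ge9d$, this distance stays at least $8d$ throughout. Thus $X$ and $X^{-1}$ do nothing, while $Y$ and $Y^{-1}$ cancel.
\item If $|v_A-a_{j,A}|_\infty\ge9d$, the argument of $\chi_1$ has norm at least $5d$ throughout. Thus $Y$ and $Y^{-1}$ do nothing, while $X$ and $X^{-1}$ cancel.
\end{itemize}
This proves the claim. Displacements in the block $A$ are treated symmetrically.

\emph{Step 2: moving all points.} Set $a_j^0:=(0,je_B)$. Since $n\ge2$, the space of ordered configurations of $m$ distinct points in $\R^n$ is path connected. Join $(a_j^0)_j$ to $(h_j(0))_j$ by a path in this space, and continue along $(h_j(t\bmu))_j$, $0\le t\le1$. By compactness, all these configurations are $12d$-separated for some $d>0$.

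Subdivide this homotopy into finitely many steps, in each of which every point moves by at most $d$, uniformly in $\bmu$. Perform each step one point and one block at a time. The intermediate configurations are piecewise affine in $\bmu$ and $10d$-separated, so Step 1 applies. We obtain a composition $F_{\bmu}$ of additive ReLU coupling layers with
\begin{equation}\label{eq:tracking}
F_{\bmu}(a_j^0+v)=h_j(\bmu)+v\qquad\text{for all }\bmu\in\pspace,\ |v|_\infty\le d,\ 1\le j\le m.
\end{equation}
All the translation networks are bounded and Lipschitz. Hence there is $K<\infty$ such that $(\bmu,v)\mapsto F_{\bmu}(v)$ is $K$-Lipschitz and $|F_{\bmu}(v)-v|\le K$. The map $F$ is fixed from now on.

\emph{Step 3: distributing the Gaussian mass.} Let $0<\zeta<1$, and let $z_1$ be a coordinate in the block $A$. Choose disjoint compact intervals $I_j$ with $\prob(z_1\in I_j)=(1-\zeta)\omega_j$. Layers with a constant negative scale realize $\bz\mapsto\nu\bz$ for some $\nu\le\zeta$ so small that $\prob(\nu|\bz|_\infty>d)\le\zeta$. One further additive layer gives the map
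\[
G(\bz):=\nu\bz+(0,f(z_1)e_B),
\]
where $f:\R\to[0,m]$ is piecewise affine and equals $j$ on $I_j$. Define $\phi(\bmu,\bz):=F_{\bmu}(G(\bz))$.

On the event $\Omega_j:=\{z_1\in I_j,\ \nu|\bz|_\infty\le d\}$, identity \eqref{eq:tracking} gives
\begin{equation}\label{eq:exact}
\phi(\bmu,\bz)=h_j(\bmu)+\nu\bz\qquad\text{for all }\bmu .
\end{equation}
These events are disjoint, $\prob(\Omega_j)\le\omega_j$, and the complement $\Omega_0$ of their union has probability at most $2\zeta$. As $G$ does not depend on $\bmu$, the map $\phi(\cdot,\bz)$ is $K$-Lipschitz for every $\bz$. Therefore
\[
\Sens_r(\phi)\le\max_j\|Dh_j\|_r+2\zeta K .
\]
Finally, take a random label with law $(\omega_j)_j$ that equals $j$ on $\Omega_j$. The resulting coupling bounds the Wasserstein distance, for every $\bmu$, by
\[
\zeta\,\E|\bz|+\E\Big[\mathbf 1_{\Omega_0}\big(|\bz|+m+K+\max_j\sup_\pspace|h_j|\big)\Big].
\]
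Both error terms tend to zero with $\zeta$, which concludes the proof.
\end{proof}

\begin{remarkA}[Two layers]\label{remark:two}
Suppose that the block $B$ has more than $p$ coordinates, as can be arranged with a balanced splitting when $n>2p$, and that the scale activation is the identity. Then Theorem~\ref{thm:upper} holds with two coupling layers.

Indeed, the null-set argument in its proof applies to the $B$-components alone. We may thus assume that the maps $h_{j,B}$ are $4d$-separated in the maximum norm, for some $d>0$. Let $R$ bound all the $|h_j|$, and let $f_j:\R\to[0,1]$ be piecewise affine functions with disjoint supports and $f_j=1$ on $I_j$. Set, in this order,
\[
\phi_B:=\nu\bz_B+\sum_j\clip\big(h_{j,B}(\bmu),\,Rf_j(z_1)\big),\qquad
\phi_A:=\nu\bz_A+\sum_j\clip\big(h_{j,A}(\bmu),\,R\chi_1(\phi_B-h_{j,B}(\bmu))\big).
\]
Then \eqref{eq:exact} holds on $\Omega_j$. Both $|\phi-\nu\bz|$ and the Lipschitz constant of $\phi$ in $\bmu$ are bounded independently of $\bz$ and $\zeta$, so the estimates of Step 3 carry over.
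\end{remarkA}

\end{document}
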